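# Belief Revision from Probability: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodman and Salow [4] determine which of several principles of belief revision hold on their question-relative, probabilistic account of belief, both in general and under a constraint called orthogonality. Their three main validity results have three separate proofs. This note derives all three from one short lemma, by tracking the probability that the old beliefs have on the new evidence. Two small models supply all the counterexamples. The note also proves their results on the stability and tracking theories, and so covers all seven of their propositions. Throughout, the threshold is positive, evidence has positive probability, and the prior is discrete. A final remark extends everything to arbitrary countably additive priors, except the stability result, which is shown to be false there.

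## 1 Probability Structures

The setting is that of Goodman and Salow [4], who simplify their earlier models [3].

**Definition 1.1.** A *probability structure* $\langle S,\mathcal E,Q,Pr,t\rangle$ consists of:

1. a non-empty set $S$ of *states*;
2. a family $\mathcal E$ of non-empty subsets of $S$, the *bodies of evidence*;
3. a partition $Q$ of $S$, the *question*, whose cells are its *answers*;
4. a probability distribution $Pr$ on $S$, the *prior*;
5. a *threshold* $t\in[0,1]$.

Three conventions are in force.

- Each $E\in\mathcal E$ has positive probability, so that $Pr_E=Pr(\cdot\mid E)$ is defined.
- The threshold is positive. At $t=0$ the belief sets defined below are empty, so the principle $\Box R$ fails and the other validity claims are trivial.
- The prior is discrete, that is, given by a mass function. Infinite state spaces and states of probability zero are allowed. Other priors are treated at the end of the appendix.

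Let $[s]$ be the answer containing $s$. For $y\in E$, define the *weight* of $y$ and the set of states *heavier* than $y$ by
$$w_E(y)=Pr([y]\cap E),\qquad H_E(y)=\{x\in E: w_E(x)>w_E(y)\}.$$

**Definition 1.2.** $B(E)=\{y\in E: Pr_E(H_E(y))<t\}$.

With evidence $E$, one believes the propositions $p\subseteq S$ that include $B(E)$. The definition agrees with the one in [4], because $w_E(y)$ is $Pr_E([y])$ multiplied by the constant $Pr(E)$.

Two basic properties of $B$, both noted in [3, 4], are proved in the appendix:

> **RANKING:** If $y\in B(E)$, $x\in E$ and $w_E(x)\ge w_E(y)$, then $x\in B(E)$.
>
> **THRESHOLD:** $Pr_E(B(E))\ge t$. In particular, $B(E)\neq\emptyset$.

(Cantwell and Rott [2] study a related combination of a coherence requirement with a threshold.)

## 2 Principles and Results

Discovering $p$ takes an agent from evidence $E\in\mathcal E$ to evidence $E\cap p\in\mathcal E$. Goodman and Salow consider five constraints on such transitions, all of which hold in the AGM theory [1].

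| Principle | If | then |
|---|---|---|
| $\Diamond-$ | $B(E)\cap p\ne\emptyset$ | $B(E\cap p)\subseteq B(E)$ |
| $\Diamond R$ | $B(E)\cap p\ne\emptyset$ | $B(E)\cap B(E\cap p)\ne\emptyset$ |
| $\Box+$ | $B(E)\subseteq p$ | $B(E)\subseteq B(E\cap p)$ |
| $\Box-$ | $B(E)\subseteq p$ | $B(E\cap p)\subseteq B(E)$ |
| $\Box R$ | $B(E)\subseteq p$ | $B(E)\cap B(E\cap p)\ne\emptyset$ |

The suffixes $-$, $+$ and $R$ mark bans on losing, gaining and reversing beliefs. In nonmonotonic logic, $\Box-$ and $\Box+$ are known as cautious monotony and cut [6].

The main result of [4] consists of its Propositions 1–4, which settle the status of these principles and one other. I keep the original numbering. The first two propositions concern arbitrary structures.

**Proposition 1.** *Every probability structure validates $\Box-$ and $\Box R$.*

**Proposition 2.** *Each of $\Diamond-$, $\Diamond R$ and $\Box+$ fails in some probability structure.*

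Two examples establish Proposition 2 and every later claim that a principle fails in a discrete structure. They are compressed variants of the countermodels in [4].

> **Eleven Tickets**
> A ticket is drawn at random from a hat. Six tickets are marked $a$, three $b$, and two $c$.

Let $S=\{a,b,c\}$, with probabilities $\frac6{11},\frac3{11},\frac2{11}$. Let the answers be the singletons, let $\mathcal E=\{S,\{a,b\},\{b,c\}\}$, and let $t=\frac23$. Since $\frac6{11}<t\le\frac9{11}$, $\frac69=t$ and $\frac35<t$, we have
$$B(S)=\{a,b\},\qquad B(\{a,b\})=\{a\},\qquad B(\{b,c\})=\{b,c\}.$$
So discovering $\{a,b\}$ violates $\Box+$, and discovering $\{b,c\}$ violates $\Diamond-$.

> **Twenty Tickets**
> A ticket is drawn at random from the twenty counted below. You wonder about its letter, and will be told its color.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| white ($W$) | 5 | 5 | 5 | 0 |
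| green ($G$) | 1 | 1 | 0 | 3 |

The states are the six occupied cells, with probabilities proportional to their entries. The answers are the columns, $\mathcal E=\{S,W,G\}$, and $t=\frac35$. Initially $a$ and $b$ tie for first place and together have probability $t$. Given $W$, all remaining answers tie. Given $G$, the answer $d$ has probability $t$ by itself. Hence
$$B(S)=a\cup b,\qquad B(W)=W,\qquad B(G)=d.$$
Since $B(S)$ meets $G$ but not $B(G)$, discovering $G$ violates $\Diamond R$.

## 3 Orthogonality

The other half of the main result concerns structures in which evidence preserves the odds between the answers it leaves open:

> **ORTHOGONALITY:** If $s,s'\in E\in\mathcal E$ and $Pr_E([s'])>0$, then $\dfrac{Pr_E([s])}{Pr_E([s'])}=\dfrac{Pr([s])}{Pr([s'])}$.

It also involves a sixth principle, which says that an experiment must have some outcome on which no belief is lost:

> **$\Pi-$:** If $\Pi\subseteq\mathcal E$ partitions $E\in\mathcal E$, then $B(F)\subseteq B(E)$ for some $F\in\Pi$.

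**Proposition 3.** *Every probability structure satisfying ORTHOGONALITY validates $\Diamond R$.*

**Proposition 4.** *Every probability structure satisfying ORTHOGONALITY validates $\Pi-$. Without that constraint, $\Pi-$ can fail.*

The validity claims in Propositions 1, 3 and 4 all come from one description of what happens when a belief is lost.

**Lemma.** *Let $F\subseteq E$ be bodies of evidence, and assume either ORTHOGONALITY or $B(E)\subseteq F$. If $B(F)\not\subseteq B(E)$, then*
$$Pr_F(B(E))<t\qquad\text{and}\qquad B(E)\cap F\subseteq B(F).$$

The reason is that any newly admitted state is lighter than every surviving member of $B(E)$. The second conclusion gives $\Diamond R$. By the first, no belief is lost so long as $B(E)$ keeps probability at least $t$. That gives $\Box-$, since learning a consequence of $B(E)$ cannot lower its probability. It also gives $\Pi-$, since an experiment cannot lower that probability on every outcome.

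Much of this is indebted to the appendix of [4]. The proofs of Propositions 1 and 5 there already show that the old belief set stays highly ranked and highly probable, and then appeal to a characterization of the new belief set as the least set of that kind. But Propositions 3 and 4 receive separate extremal arguments. The first selects a most probable surviving state. The second selects a most probable newly admitted state in each cell of $\Pi$, selects a best one among these, compares the associated level sets across cells, and reaches a contradiction by the law of total probability.

The simplification is that an *arbitrary* newly admitted state will do, and that total probability can be applied to $B(E)$ itself. The least-set characterization, the selections and the comparison across cells all drop out. Propositions 1–4 then require just one choice of a maximum, in the verification of THRESHOLD, a fact that [4] also uses.

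Goodman and Salow develop their theory further in [5]. I have not been able to consult the proofs in that paper, so my comparisons are with [4], and I cannot rule out overlap with [5].

## 4 Comparisons

The remaining propositions of [4] concern two rival theories. The first is handled by the same Lemma, and the second by a direct calculation with weights.

### 4.1 A Stability Theory

Goodman and Salow adapt Leitgeb's theory [7] as the following constraint:

> **STABILITY:** If $Y$ is a union of answers with $Pr(Y)\ge t$, then $Pr_E(Y)\ge t$ for every $E\in\mathcal E$ that meets $Y$.

**Proposition 5.** *For discrete priors, STABILITY and ORTHOGONALITY together imply $\Diamond-$. They do not imply $\Box+$, and STABILITY alone does not imply $\Diamond-$.*

By the Lemma, the task is again to show that $B(E)$ keeps probability at least $t$. The proof in [4] applies STABILITY directly to $B(E)$. That needs an extra step, since $B(E)$ need not be a union of answers or have *prior* probability at least $t$. The appendix supplies it.

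### 4.2 The Tracking Theory

In terms of weights, the version of Lin and Kelly's rule [8] used in [4] reads as follows.

**Definition 4.1.** $B_{LK}(E)=\{y\in E: w_E(y)\ge t\max_{x\in E}w_E(x)\}$.

**Proposition 6.** *Under ORTHOGONALITY, $B_{LK}$ satisfies $\Box+$, $\Box-$, $\Box R$, $\Diamond R$ and $\Pi-$.*

**Proposition 7.** *In every probability structure, $B_{LK}$ satisfies $\Box+$ and $\Box-$. It can violate $\Diamond R$ and $\Pi-$.*

Here it is enough to follow what happens to the maximum. My proof of the first part of Proposition 7 is that of [4] with the denominators cleared. Goodman and Salow credit the substance of Proposition 6 to Lin and Kelly, and refer to [5] for its $\Pi-$ clause. A direct proof is given below.

## 5 Further work

The proofs of Propositions 3 and 4 use ORTHOGONALITY only to keep the surviving members of $B(E)$ heavier than the other surviving states. It would be interesting to find natural classes of structures that have this weaker property although evidence changes the odds between answers.

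Also, under either of its hypotheses, the Lemma combines with THRESHOLD to give an exact test: $B(F)\subseteq B(E)$ if and only if $Pr_F(B(E))\ge t$. This may help in axiomatizing the revision principles valid under ORTHOGONALITY, which I have not attempted.

## A Proofs

Every non-empty subset of $E$ has a heaviest member, since for each $\epsilon>0$ only finitely many answers have probability at least $\epsilon$.

*Proof of RANKING.* If $w_E(x)\ge w_E(y)$, then $H_E(x)\subseteq H_E(y)$. ∎

*Proof of THRESHOLD.* This is trivial if $B(E)=E$. Otherwise let $y$ be heaviest in $E\setminus B(E)$. Then $H_E(y)\subseteq B(E)$, and $Pr_E(H_E(y))\ge t$ because $y\notin B(E)$. ∎

States in the same answer have the same weight, so
$$x\in B(E)\ \text{ implies }\ [x]\cap E\subseteq B(E),\tag{1}$$
and likewise for $B_{LK}$. Under ORTHOGONALITY, each $E\in\mathcal E$ has a constant $c_E>0$ such that
$$Pr_E([x])=c_E\,Pr([x])\quad\text{for all }x\in E.\tag{2}$$
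To see this, use discreteness to fix $s'\in E$ with $Pr_E([s'])>0$, and put $c_E=Pr_E([s'])/Pr([s'])$.

**Lemma.** *Let $F\subseteq E$ be bodies of evidence, and assume either ORTHOGONALITY or $B(E)\subseteq F$. If $B(F)\not\subseteq B(E)$, then $Pr_F(B(E))<t$ and $B(E)\cap F\subseteq B(F)$.*

*Proof.* Fix any $y\in B(F)\setminus B(E)$, and let $x\in B(E)\cap F$. By RANKING, $w_E(x)>w_E(y)$. It follows that $w_F(x)>w_F(y)$:

- under ORTHOGONALITY, both inequalities are equivalent to $Pr([x])>Pr([y])$, by (2);
- if $B(E)\subseteq F$, then $w_F(x)=w_E(x)>w_E(y)\ge w_F(y)$, by (1).

Thus $B(E)\cap F\subseteq H_F(y)$. Since $y\in B(F)$, we have $Pr_F(H_F(y))<t$ by definition, and $H_F(y)\subseteq B(F)$ by RANKING. ∎

Whenever a principle mentions a discovery $p$, write $F=E\cap p$.

**Proposition 1.** *Every probability structure validates $\Box-$ and $\Box R$.*

*Proof.* If $B(E)\subseteq p$, then $B(E)\subseteq F\subseteq E$, so $Pr_F(B(E))\ge Pr_E(B(E))\ge t$. By the Lemma, $B(E)$ includes the non-empty set $B(F)$. ∎

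**Proposition 2.** *Each of $\Diamond-$, $\Diamond R$ and $\Box+$ fails in some probability structure.*

*Proof.* See the two examples in Section 2. ∎

**Proposition 3.** *Every probability structure satisfying ORTHOGONALITY validates $\Diamond R$.*

*Proof.* By the Lemma, $B(E)\cap B(F)$ includes either $B(F)$ or $B(E)\cap F$. If $B(E)$ meets $p$, both are non-empty. ∎

**Proposition 4.** *Every probability structure satisfying ORTHOGONALITY validates $\Pi-$. Without that constraint, $\Pi-$ can fail.*

*Proof.* The cells of $\Pi$ have positive probability, so there are countably many, and
$$\sum_{F\in\Pi}Pr_E(F)\,Pr_F(B(E))=Pr_E(B(E))\ge t.$$
Hence some $F\in\Pi$ has $Pr_F(B(E))\ge t$, and the Lemma gives $B(F)\subseteq B(E)$.

In **Twenty Tickets**, $\{W,G\}$ partitions $S$, but $B(S)$ includes neither $B(W)$ nor $B(G)$. ∎

This completes the proof of the main result.

**Proposition 5.** *For discrete priors, STABILITY and ORTHOGONALITY together imply $\Diamond-$. They do not imply $\Box+$, and STABILITY alone does not imply $\Diamond-$.*

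*Proof.* Let $Y$ be the union of the answers disjoint from $E\setminus B(E)$. By (1), $Y\cap E=B(E)$. Summing (2) over the answers that meet $E$ shows that $c_E\ge1$. Every answer outside $Y$ meets $E$, so
$$Pr(S\setminus Y)\le Pr_E(S\setminus Y)=1-Pr_E(B(E))\le1-t.$$
If $B(E)$ meets $p$, then $Y$ meets $F$, and STABILITY gives $Pr_F(B(E))=Pr_F(Y)\ge t$. By the Lemma, $B(F)\subseteq B(E)$.

For the second claim, restrict **Eleven Tickets** to $\mathcal E=\{S,\{a,b\}\}$, where $\Box+$ still fails. ORTHOGONALITY holds because the answers are singletons. STABILITY holds because any set of prior probability at least $\frac23$ contains $a$, which has probability $\frac23$ given $\{a,b\}$.

For the third, restrict **Twenty Tickets** to $\mathcal E=\{S,W\}$. A union of answers with prior probability at least $\frac35$ includes at least two of $a,b,c$, and so has probability at least $\frac23$ given $W$. Thus STABILITY holds. But $W$ meets $B(S)$ and $B(W)\not\subseteq B(S)$. ∎

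**Proposition 6.** *Under ORTHOGONALITY, $B_{LK}$ satisfies $\Box+$, $\Box-$, $\Box R$, $\Diamond R$ and $\Pi-$.*

*Proof.* The set $B_{LK}(E)$ contains the heaviest states of $E$ and so is non-empty. The $\Box$ principles therefore follow from Proposition 7, proved independently below. By (2),
$$B_{LK}(E)=\{y\in E: Pr([y])\ge t\max_{x\in E}Pr([x])\}.$$
Passing from $E$ to $F\subseteq E$ cannot raise this maximum. So $B_{LK}(E)\cap F\subseteq B_{LK}(F)$, which gives $\Diamond R$. The inclusion is an equality if $F$ contains a state attaining the maximum. Some cell of any partition of $E$ does, which gives $\Pi-$. ∎

**Proposition 7.** *In every probability structure, $B_{LK}$ satisfies $\Box+$ and $\Box-$. It can violate $\Diamond R$ and $\Pi-$.*

*Proof.* Suppose $B_{LK}(E)\subseteq p$. In passing from $E$ to $F$ no weight rises, and by (1) the members of $B_{LK}(E)$ keep their weights. These include the heaviest states, so the cutoff in Definition 4.1 is unchanged. States that met it still do, and states that missed it still do. Hence $B_{LK}(F)=B_{LK}(E)$.

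For the failures, take **Twenty Tickets** with $t=\frac9{10}$. Then $B_{LK}(S)=a\cup b$, $B_{LK}(W)=W$ and $B_{LK}(G)=d$. These are the belief sets already seen to violate $\Diamond R$ and $\Pi-$. ∎

**Remark (non-discrete priors).** Let $Pr$ be any countably additive probability for which answers and bodies of evidence are measurable, still with $t>0$ and evidence of positive probability. Each $H_E(y)$ is the intersection of $E$ with a countable union of answers, and $B(E)$ is either $E$ or one of these sets. So both are measurable.

Call $E$ *diffuse* if all its weights are zero, in which case $B(E)=B_{LK}(E)=E$. Equation (2) holds for all non-diffuse evidence, and if $F\subseteq E$ is not diffuse then neither is $E$. Outside Proposition 5, discreteness was used only to obtain (2), so just two additions are needed.

- In the Lemma, suppose $F$ is diffuse. Then $B(E)\cap F\subseteq F=B(F)$. Moreover $B(E)\subseteq H_E(y)$ meets only countably many answers, so $Pr_F(B(E))=0<t$.
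- In Proposition 6, $\Diamond R$ is trivial for diffuse $F$, and $\Pi-$ is trivial for diffuse $E$. For $\Pi-$ with non-diffuse $E$, choose a cell that gives positive probability to the answer of a heaviest state of $E$.

Thus Propositions 1–4, 6 and 7 hold for all such priors.

Proposition 5 does not. Let $S$ consist of two points $a,b$, each of probability $\frac14$, and a square carrying the remaining probability uniformly. The answers are $\{a\}$, $\{b\}$ and the vertical segments of the square. Let $I$ be a horizontal strip of probability $\frac1{20}$, and put $E=\{a,b\}\cup I$, $F=\{b\}\cup I$, $\mathcal E=\{E,F\}$ and $t=\frac9{10}$.

ORTHOGONALITY holds, since the relevant ratios are unchanged at $0$ or $1$. A measurable union of answers with prior probability at least $t$ contains $a$, $b$ and at least four fifths of $I$. It therefore has probability at least $\frac{29}{30}$ given either $E$ or $F$, so STABILITY holds. But $Pr_E(\{a,b\})=\frac{10}{11}\ge t$ and $Pr_F(\{b\})=\frac56<t$. So $B(E)=\{a,b\}$ and $B(F)=F$, which violates $\Diamond-$.
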